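\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\setlist[enumerate]{itemsep=0pt,label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmu}{\,\mathrm{d}\mu(t)}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Step}[2]{\medskip\noindent\textbf{Step #1: #2.}}

\title{A short proof of the bias correction theorem for Chatterjee's graph-based correlation coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

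\begin{document}
\maketitle

\begin{abstract}
\citet{ACH} proposed a regression adjustment that removes the bias of the Azadkia--Chatterjee nearest neighbor (NN) correlation coefficient and leaves its limiting variance unchanged. In this article, we (i) derive their main theorem from the mean value theorem and one application of the Efron--Stein inequality, using only first derivatives in every dimension; and (ii) settle how its hypotheses must be read. Taken literally, they admit counterexamples. We prove the theorem for arbitrary regression estimators under the reading that the original argument uses. For a class containing the ridge estimator of the original paper, we also prove it under the rate conditions exactly as printed.
\end{abstract}

\noindent\textbf{Keywords}: measure of dependence, nearest neighbor graph, regression adjustment, Efron--Stein inequality.

\section{Introduction}

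The rank correlation of \citet{C21} estimates a quantity, due to \citet{DSS}, that vanishes exactly under independence and equals one exactly under functional dependence. \citet{AC} carried the construction over to covariates in $\mathbb R^d$ by pairing each observation with its nearest neighbor (NN). Neighbors are about $n^{-1/d}$ apart, so the resulting bias can exceed the standard deviation.

\citet{ACH}, henceforth ACH, estimate this bias by regression and subtract it, as \citet{AI} and \citet{LDH} do for matching estimators. Their main result (Theorem 4.1 there) states that the bias is estimated with mean absolute error $o(n^{-1/2})$, and that the corrected coefficient is asymptotically normal around its target. The proof divides the error into eight pieces, expands the true and fitted regression functions to order $\lfloor d/2\rfloor+1$, and invokes McDiarmid's inequality twice.

This article makes two contributions. The first is a proof with two pieces. We compare the bias estimator with the same statistic built from the true regression function. The mean value theorem bounds the difference, and deleting one observation bounds the variance of the latter statistic. Derivatives of order above one play no role. The same deletion also gives a short proof of the central limit theorem that ACH quote from \citet{LH}.

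The second concerns the hypotheses. The theorem cannot be proved word for word, because in that form it is false (Proposition~\ref{prop:false}). Its assumptions control the regression error at fixed thresholds, and derivatives on the support of the covariates. The original proof uses these bounds at the observed responses, and along segments between sample points. Theorem~\ref{thm:main} gives both of ACH's conclusions with the hypotheses read in this way. Theorem~\ref{thm:ridge} shows that for least squares estimators the bounds at fixed thresholds are enough.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, use $\wedge$ and $\vee$ for minimum and maximum, and set $\E^s[Z]=(\E[Z])^s$. The relation $a\lesssim b$ means that $a\le Cb$ for all large $n$, with a nonrandom constant $C$ that depends on neither $n$ nor the threshold $t$.

\section{Chatterjee's NN graph-based correlation coefficient}

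We work under the following sampling scheme.

\begin{assumption}\label{as:dgp}
The pairs $Z_i=(X_i,Y_i)$, $i\in[n]$, are independent copies of a fixed pair $(X,Y)\in\mathbb R^d\times\mathbb R$ whose distribution function is continuous.
\end{assumption}

Throughout, $X$ has a Lebesgue density, so NNs are almost surely unique. Let $\Xc$ be the support of $X$, let $\mu$ and $F_Y$ be the law and distribution function of $Y$, and put $G_x(t)=\Prb(Y\ge t\mid X=x)$. Thresholds $t$ range over the support of $\mu$. Since $F_Y(Y)$ is uniform, the Dette--Siburg--Stoimenov measure is
\begin{equation}\label{eq:T}
T=\frac{\int\Var(G_X(t))\dmu}{\int\Var(\one(Y\ge t))\dmu}=6\int\E[G_X(t)^2]\dmu-2 .
\end{equation}
With $R_i=\sum_{j}\one(Y_j\le Y_i)$ and $N(i)$ the index of the Euclidean NN of $X_i$, its estimator is
\[
\hat T_n=\frac{6}{n^2-1}\sum_{i=1}^n (R_i\wedge R_{N(i)})-\frac{2n+1}{n-1}.
\]

\begin{theorem}[\citealp{LH}]\label{thm:LH}
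Suppose that Assumption~\ref{as:dgp} holds and $X$ has a density. Then
\begin{enumerate}
\item the limit $\sigma^2=\lim_n n\Var(\hat T_n)$ exists and is finite;
\item $n^{1/2}(\hat T_n-\E[\hat T_n])\to N(0,\sigma^2)$ in distribution.
\end{enumerate}
\end{theorem}

See also the summary in \citet[Proposition 2.1]{GHL}. Like ACH, we use part (i) to define $\sigma^2$. Part (ii) may be quoted as well, but we reprove it in Section~\ref{sec:support}. Neither part concerns the bias.

Among later works, \citet{GHL} compute $\sigma^2$ and apply ACH's correction to conditional dependence, while \citet{DH} construct different, cross-fitted estimators of $T$ that are efficient. We know of no other proof of ACH's theorem. The Efron--Stein inequality is a familiar tool for NN statistics; see \citet{Sh}, \citet{LH} and \citet{LDH}.

\section{Bias correction}

\subsection{Method}

For a function $g$ on $\Xc$, define
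\[
\nabla_i g=g(X_{N(i)})-g(X_i),\qquad q_i(g)=g(X_i)\,\nabla_i g .
\]
Write $G(t)$ for the function $x\mapsto G_x(t)$, let $\hat G(t)$ be an estimator of it, and put $\Delta(t)=\hat G(t)-G(t)$. ACH's leading bias term, its estimator, and the corrected coefficient are\footnote{ACH also express $L$ through $\Prb(Y_2\le Y_1\wedge Y_{N(1)})$. By Lemma~\ref{lem:delete}(ii), the two expressions differ by $O(n^{-1})$, so the results below hold for either.}
\[
L=\int\E[q_1(G(t))]\dmu,\qquad
\hat L_n=\frac1{n(n-1)}\sum_{i\ne j}q_i(\hat G(Y_j)),\qquad
\hat T_n^{\rm bc}=\hat T_n-6\hat L_n .
\]

\subsection{Theory}

Let $\rho_i=\|X_i-X_{N(i)}\|$ and $k=\lfloor d/2\rfloor+1$, and set
\[
|g|_\ell=\max_{|\alpha|=\ell}\sup_{x\in\Xc}|D^\alpha g(x)|,\qquad
\|g\|_\Lip=|g|_0+\sup_{x\ne x'\in\Xc}\frac{|g(x)-g(x')|}{\|x-x'\|}.
\]

\subsubsection{General regression estimators}\label{sec:general}

The next three conditions are Assumptions 4.1--4.3 of ACH.

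\begin{assumption}[Covariates]\label{as:X}
The density of $X$ is bounded away from zero on $\Xc$, and $\E^{1/r}[\rho_1^r]=O(n^{-1/d})$ for every $r>0$.
\end{assumption}

\begin{assumption}[Regression function]\label{as:G}
$\sup_t\,(|G(t)|_1+|G(t)|_k)<\infty$.
\end{assumption}

\begin{assumption}[Regression estimator]\label{as:Ghat}
The estimator $\hat G$ satisfies
\begin{enumerate}
\item $\int\E^{1/2}\big[|\hat G(t)|_k^2\big]\dmu=O(1)$;
\item for $0\le\ell<k$, $\int\E^{1/2}\big[|\Delta(t)|_\ell^2\big]\dmu=O(n^{-\gamma_\ell})$ with some $\gamma_\ell>\big(\frac12-\frac{\ell\vee1}{d}\big)\vee0$;
\item $\int\E\big[|\Delta(t)|_0^2\big]\dmu=o(n^{-1/2})$.
\end{enumerate}
\end{assumption}

Two conventions are implicit in ACH's proof.

\emph{Derivatives control increments.} To bound their terms $B_{11}$ and $B_{12}$, ACH apply the mean value theorem and Taylor's formula between points of $\Xc$. We need only the former:
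\begin{equation}\label{eq:mv}
\|g\|_\Lip\lesssim|g|_0+|g|_1\qquad\text{for }g=G(t)\text{ and }g=\Delta(t).
\end{equation}
This is automatic if $\Xc$ is convex or, more generally, if any two of its points are joined within it by a path of length comparable to their distance. It holds for every support if the suprema in $|\cdot|_\ell$ are understood over the convex hull.

\emph{The threshold is an observed response.} The statistic $\hat L_n$ evaluates $\hat G$ only at $Y_1,\dots,Y_n$, and Step 3.3 of ACH applies Assumption~\ref{as:Ghat} at these points. To express this, let $J$ be uniform on $[n]$ and independent of everything else. For a nonnegative random function $\Phi$, put
\[
\E_t[\Phi(t)]=\E[\Phi(Y_J)\mid Y_J=t],\qquad\text{so that}\qquad \int\E_t[\Phi(t)]\dmu=\frac1n\sum_{j=1}^n\E[\Phi(Y_j)] .
\]
We say that Assumption~\ref{as:Ghat} holds \emph{at the responses} if it holds with $\E_t$ in place of $\E$, and \emph{at fixed thresholds} if it holds as printed. The two agree when $\hat G$ is fitted on an independent sample. No such independence is assumed below.

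\begin{theorem}[Main result]\label{thm:main}
Suppose that Assumptions~\ref{as:dgp}, \ref{as:X}, \ref{as:G} and \eqref{eq:mv} hold, and that Assumption~\ref{as:Ghat} holds at the responses. Then
\begin{enumerate}
\item $n^{1/2}\,\E|\hat L_n-L|\to0$;
\item $n^{1/2}(\hat T_n^{\rm bc}-T)\to N(0,\sigma^2)$ in distribution.
\end{enumerate}
\end{theorem}

Neither convention can simply be dropped.

\begin{proposition}\label{prop:false}
\begin{enumerate}
\item If Assumption~\ref{as:Ghat} is imposed only at fixed thresholds, then both conclusions of Theorem~\ref{thm:main} can fail, in every dimension.
\item If \eqref{eq:mv} is omitted, then the first conclusion can fail, even when Assumption~\ref{as:Ghat} holds in both senses.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:lip}
We use Assumptions~\ref{as:G} and \ref{as:Ghat} and \eqref{eq:mv} only through Assumption~\ref{as:Ghat}(iii) and
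\begin{equation}\label{eq:lip}
\sup_t\|G(t)\|_\Lip<\infty,\qquad
\int\E_t^{1/2}\big[\|\Delta(t)\|_\Lip^2\big]\dmu=O(n^{-\gamma})\quad\text{for some }\gamma>\frac12-\frac1d .
\end{equation}
For $d\ge2$, this holds with $\gamma=\gamma_0\wedge\gamma_1$. For $d=1$, we have $k=1$, and it holds with $\gamma=0$. All conditions on higher derivatives can therefore be removed from the theorem. The lower bound on the density is not used either.
\end{remark}

\subsubsection{Ridge least squares}\label{sec:ridge}

Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered responses. Under the following structural condition, the rates at fixed thresholds suffice.

\begin{assumption}\label{as:step}
The map $t\mapsto\hat G(t)$ is constant on each interval $(Y_{(m-1)},Y_{(m)}]$, and $\sup_t n^{-1}\sum_i\hat G_{X_i}(t)^2\lesssim1$.
\end{assumption}

ACH's ridge estimator always satisfies it. For a vector $p_K$ of basis functions, with design matrix $P$ and penalty $\lambda_n>0$, that estimator is
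\[
\hat G_x(t)=p_K(x)^\top(P^\top P+n\lambda_nI_K)^{-1}P^\top v(t),\qquad v(t)=\big(\one(Y_i\ge t)\big)_{i\in[n]} .
\]
The vector $v(t)$ is constant on each of the intervals. The fitted values have squared norm at most $\|v(t)\|^2\le n$, because the hat matrix is a contraction. Any $[0,1]$-valued regression of $v(t)$ on the covariates also qualifies.

\begin{theorem}[Fixed thresholds]\label{thm:ridge}
Suppose that Assumptions~\ref{as:dgp}, \ref{as:X}, \ref{as:G}, \ref{as:step} and \eqref{eq:mv} hold, and that Assumption~\ref{as:Ghat} holds at fixed thresholds. Then both conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\section{Proofs}

A prime marks a quantity computed from the first $n-1$ observations. We use the Efron--Stein inequality in the following form \citep[Theorem 3.1]{BLM}: if $S$ is a symmetric, square-integrable function of $Z_1,\dots,Z_n$ and $S'$ is any function of $Z_1,\dots,Z_{n-1}$, then
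\begin{equation}\label{eq:ES}
\Var(S)\le n\,\E[(S-S')^2].
\end{equation}
Let $\bar\rho=\max_i\rho_i$. Since $\E[\bar\rho^{\,s}]\le n\E[\rho_1^s]$ for arbitrarily large $s$, Assumption~\ref{as:X} gives
\begin{equation}\label{eq:rho}
\E^{1/r}[\bar\rho^{\,r}]=O(n^{-1/d+\epsilon})\qquad\text{for all }r,\epsilon>0 .
\end{equation}
We also need two elementary facts, proved in Section~\ref{sec:support}. The degree bound is classical \citep{BB}. ACH use it too, along with leave-one-out neighbors and the expansion \eqref{eq:product} below.

\begin{lemma}\label{lem:delete}
\begin{enumerate}
\item Each point is the NN of at most $3^d$ others. For $i<n$, $N(i)=N'(i)$ unless $N(i)=n$.
\item If $|\phi|\le1$, then $\E[\phi(Z_1,Z_{N(1)},Y_n)]=\int\E[\phi(Z_1,Z_{N(1)},t)]\dmu+O(n^{-1})$.
\end{enumerate}
\end{lemma}

\subsection{Proof for Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
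Put
\[
S=\sum_{i\ne j}q_i(G(Y_j)),\qquad L_n^*=\frac{S}{n(n-1)} .
\]

\Step{1}{Bound $\hat L_n-L_n^*$}
We have
\begin{equation}\label{eq:product}
q_i(\hat G(t))-q_i(G(t))=\Delta_{X_i}(t)\,\nabla_iG(t)+\hat G_{X_i}(t)\,\nabla_i\Delta(t).
\end{equation}
Since $|\nabla_ig|\le(\rho_i\|g\|_\Lip)\wedge(2|g|_0)$ and $|\hat G(t)|_0\le1+|\Delta(t)|_0$, it follows that
\[
|q_i(\hat G(t))-q_i(G(t))|\lesssim\rho_i\|\Delta(t)\|_\Lip+|\Delta(t)|_0^2 .
\]
Draw $I$ uniformly from $[n]\setminus\{J\}$. Deleting observation $J$ can only increase $\rho_I$, and makes it independent of $Y_J$. Hence $\E_t[\rho_I^2]\le\E[(\rho_1')^2]\lesssim n^{-2/d}$. By the Cauchy--Schwarz inequality, \eqref{eq:lip} and Assumption~\ref{as:Ghat}(iii),
\begin{align*}
\E|\hat L_n-L_n^*|&\le\E\big|q_I(\hat G(Y_J))-q_I(G(Y_J))\big|\\
&\lesssim n^{-1/d}\int\E_t^{1/2}\big[\|\Delta(t)\|_\Lip^2\big]\dmu+\int\E_t\big[|\Delta(t)|_0^2\big]\dmu=o(n^{-1/2}).
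\end{align*}

\Step{2}{Bound $L_n^*-L$}
Deleting observation $n$ affects only the terms of $S$ with $i=n$, $j=n$ or $N(i)=n$. By Lemma~\ref{lem:delete}(i), there are at most $(2+3^d)n$ of them. As $G(t)$ is uniformly Lipschitz, every term of $S$ is $O(\bar\rho)$ and every term of $S'$ is $O(\bar\rho')$. Thus $|S-S'|\lesssim n(\bar\rho+\bar\rho')$, and \eqref{eq:ES} and \eqref{eq:rho} give
\[
\Var(L_n^*)\lesssim n^{-1}\E[(\bar\rho+\bar\rho')^2]=o(n^{-1}).
\]
By Lemma~\ref{lem:delete}(ii), $\E[L_n^*]=\E[q_1(G(Y_n))]=L+O(n^{-1})$. Together with Step 1, this proves (i).

\Step{3}{Center $\hat T_n$}
Write $R_i\wedge R_{N(i)}=\sum_j\one(Y_j\le Y_i\wedge Y_{N(i)})$. The responses are independent given the covariates, so symmetry, Lemma~\ref{lem:delete}(ii) and \eqref{eq:T} yield
\begin{align*}
\E[\hat T_n]&=6\,\Prb(Y_n\le Y_1\wedge Y_{N(1)})-2+O(n^{-1})\\
&=6\int\E[G_{X_1}(t)G_{X_{N(1)}}(t)]\dmu-2+O(n^{-1})=T+6L+O(n^{-1}).
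\end{align*}
Therefore $\hat T_n^{\rm bc}-T=(\hat T_n-\E[\hat T_n])-6(\hat L_n-L)+O(n^{-1})$, and (ii) follows from (i) and Theorem~\ref{thm:LH}.
\end{proof}

\subsection{Proof for Section~\ref{sec:ridge}}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Only Step 1 used a hypothesis on $\hat G$, so it suffices to show that $\E|\hat L_n-L_n^*|=o(n^{-1/2})$. Now \eqref{eq:lip} holds with $\E$ in place of $\E_t$. Put
\[
e(t)=\frac1n\sum_{i=1}^n|q_i(\hat G(t))-q_i(G(t))| .
\]
Assumption~\ref{as:step}, Lemma~\ref{lem:delete}(i) and the Cauchy--Schwarz inequality give $e(t)\lesssim1$. Assumption~\ref{as:step} and \eqref{eq:product} give $e(t)\lesssim\bar\rho\,\|\Delta(t)\|_\Lip$. Fix $\theta\in(0,1)$ with $\theta(\gamma+1/d)>1/2$. Then $e(t)\lesssim(\bar\rho\,\|\Delta(t)\|_\Lip)^\theta$.

\Step{1}{Replace the responses by an integral}
Let $\mathcal I_m=(Y_{(m-1)},Y_{(m)}]$ for $2\le m\le n$. Define $w=1/\{n\mu(\mathcal I_m)\}$ on $\mathcal I_m$, and $w=0$ elsewhere. The function $q_i(\hat G(\cdot))$ is constant on each $\mathcal I_m$, and $q_i(G(\cdot))$ is a difference of two monotone $[0,1]$-valued functions. The oscillations of $e$ over the intervals $\mathcal I_m$ therefore sum to at most $2$. Comparing $e(Y_{(m)})$ with the $\mu$-average of $e$ over $\mathcal I_m$, and using $e(Y_{(1)})\lesssim1$, we obtain
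\[
|\hat L_n-L_n^*|\le\frac1{n-1}\sum_{m=1}^ne(Y_{(m)})\lesssim\int w(t)e(t)\dmu+\frac1n .
\]

\Step{2}{Bound the integral}
If $w(t)>s$, then two of the uniform variables $F_Y(Y_j)$ lie within $1/(ns)$ of $F_Y(t)$, one on each side. A union bound gives $\Prb(w(t)>s)\le s^{-2}$, so $\E[w(t)^p]\lesssim1$ for each $p\in(0,2)$. Apply H\"older's inequality to $w(t)$, $\bar\rho^{\,\theta}$ and $\|\Delta(t)\|_\Lip^\theta$ with exponents $4/(3-\theta)<2$, $4/(1-\theta)$ and $2/\theta$. By \eqref{eq:rho}, followed by Jensen's inequality,
\[
\int\E[w(t)e(t)]\dmu\lesssim n^{-\theta/d+\epsilon}\int\E^{\theta/2}\big[\|\Delta(t)\|_\Lip^2\big]\dmu\lesssim n^{-\theta(\gamma+1/d)+\epsilon}.
\]
This is $o(n^{-1/2})$ for small $\epsilon>0$.
\end{proof}

\section{Proofs of supporting results}\label{sec:support}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
(i) If $N(i)=N(j)=m$ with $i\ne j$, then $X_iX_j$ is the longest side of the triangle $X_iX_jX_m$, so the angle at $X_m$ is at least $60^\circ$. The unit vectors from $X_m$ toward such points are thus at mutual distance at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so there are at most $3^d$ of them. The second claim is immediate.

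(ii) With $N'(1)$ in place of $N(1)$, the identity is exact by independence. The replacement matters only on the event $N(1)=n$, which has probability $1/(n-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
In both examples, $Y$ is uniform on $[0,1]$ and independent of $X$. Thus $G_x(t)=1-t$ and $L=T=0$.

(i) Let $X$ be uniform on $[0,1]^d$, and let $b(x)=\prod_{i\ge2}\|x-X_i\|^2/\|X_1-X_i\|^2$. Set $\hat G_x(t)=n^{1/2}b(x)$ if $t\in\{Y_1,\dots,Y_n\}$, and $\hat G_x(t)=1-t$ otherwise. For each fixed $t$, we have $\Delta(t)=0$ almost surely, so Assumption~\ref{as:Ghat} holds at fixed thresholds. However, $q_i(\hat G(Y_j))=-n\one(i=1)$. Hence $\hat L_n=-1$ and $\hat T_n^{\rm bc}=\hat T_n+6\ge1$.

(ii) Let $d=1$, and let $X$ be uniform on the Smith--Volterra--Cantor set $\Xc$, which has Lebesgue measure $1/2$. Stage $m$ of its construction consists of $2^m$ intervals of a common length at most $2^{-m}$, each with probability $2^{-m}$. Hence $\Prb(|X-x|\le r)\ge r/2$ for $x\in\Xc$ and $r\le1$. This gives $\Prb(\rho_1>r)\le e^{-(n-1)r/2}$, and so Assumption~\ref{as:X} holds.

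Let $\mathcal O=[n]\setminus\{N(1),\dots,N(n)\}$, and choose $m$ with $n\le2^m<2n$. Each stage-$m$ interval contains eight intervals of stage $m+3$. With probability bounded away from zero, these hold $2,0,0,1,0,0,0,2$ sample points, respectively. The lone point is then nobody's NN. Thus $\E|\mathcal O|\gtrsim n$.

Any two points of $\Xc$ are separated by a gap. So there is a smooth $b:\mathbb R\to[0,1]$, locally constant near $\Xc$, with $b(X_i)=\one(i\in\mathcal O)$. Take $\hat G_x(t)=1-t+n^{-1/3}b(x)$. Then $|\hat G(t)|_1=0$ and $|\Delta(t)|_0\le n^{-1/3}$, so Assumption~\ref{as:Ghat} holds in both senses. But $q_i(\hat G(t))\le-(1-t)n^{-1/3}\one(i\in\mathcal O)$, which gives $\E|\hat L_n|\gtrsim n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LH}(ii)]
The plan, a H\'ajek representation followed by Chatterjee's normal approximation, is that of \citet{LH}. Deletion replaces their covariance calculations. By Chebyshev's inequality, we may assume that $\sigma>0$.

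\Step{1}{Remove the ranks}
Put $U_i=F_Y(Y_i)$, $M_i=U_i\wedge U_{N(i)}$ and $h(u)=\Prb(M_1'\ge u)$. Define
\[
W=n^{-1/2}\sum_{i\le n}\{M_i+h(U_i)\},\qquad
A=\sum_{i,j\le n}\one(U_j\le M_i)-n\sum_{i\le n}\{M_i+h(U_i)\},
\]
so that $\sum_i(R_i\wedge R_{N(i)})=n^{3/2}W+A$. Form $A'$ from the first $n-1$ observations, keeping $h$ and the factor $n$ unchanged. With $\nu(u)=\sum_{j\le n}\one(U_j\le u)-nu$ and $H(u)=\sum_{i<n}\one(M_i'\ge u)$, we have
\[
A-A'=\nu(M_n)+\sum_{i:N(i)=n}\{\nu(M_i)-\nu(M_i')\}+\{H(U_n)-nh(U_n)\}.
\]
The first two terms have second moment $O(n)$, by Lemma~\ref{lem:delete}(i) and the Dvoretzky--Kiefer--Wolfowitz inequality $\Prb(\sup_u|\nu(u)|>s)\le2e^{-2s^2/n}$ \citep{Ma}. So does the third. Indeed, $H$ is independent of $U_n$ and $\E[H(u)]=(n-1)h(u)$, while $\Var(H(u))\le n(3^d+1)^2$ by \eqref{eq:ES}, since a deletion changes $H(u)$ by at most $3^d+1$. Now \eqref{eq:ES} gives $\Var(A)=O(n^2)$, and therefore
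\[
n^{1/2}(\hat T_n-\E[\hat T_n])-\frac{6n^2}{n^2-1}(W-\E[W])\to0\quad\text{in }L^2 .
\]
In particular, $\Var(W)\to\sigma^2/36>0$.

\Step{2}{Approximate $W$ by a normal variable}
Theorem 3.4 of \citet{C08}, with one neighbor and $p=16$, gives the following. Let $V_1,\dots,V_n$, $n\ge4$, be i.i.d.\ in $\mathbb R^{d+1}$, with $\|V_1-V_2\|$ atomless. Let $f_i$ be a function of $V_i$ and its NN, with $|f_i|\le2$. If $n^{-1/2}\sum_if_i$ has variance $s^2>0$, then its standardization is within Wasserstein distance $C_d(s^{-2}+s^{-3})n^{-1/4}$ of $N(0,1)$.

Borrowing the usual device for breaking NN ties, take $V_i=(X_i,\varepsilon U_i)$. Two events of the form $\{\|V_1-V_2\|=c\}$, for different $\varepsilon>0$, together determine $\|X_1-X_2\|$, so their intersection is null. Atoms therefore occur for only countably many $\varepsilon$. For all other $\varepsilon$, the bound applies to the version of $W$ computed from the NN graph of the $V_i$. As $\varepsilon\downarrow0$ with $n$ fixed, this graph equals that of the $X_i$ with probability tending to one. The statistics are bounded, so the bound passes to $W$. Letting $n\to\infty$ completes the proof.
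\end{proof}

\end{document}
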